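# When Is the Modality Gap a Bug? Robustness with Any Number of Captions

Claude

*Autonomous unpublished manuscript*

## Abstract

In models such as CLIP, images and texts occupy separate regions of the embedding space. Chowers et al. recently argued that closing this modality gap makes retrieval more robust to noise. Their theorem concerns two captions whose noise vectors sum to zero. In this paper we treat any number of captions with independent noise. For isotropic Gaussian and Student-t noise of any magnitude, narrowing the gap strictly increases top-$k$ robustness for every $k$, and it improves the entire ranking in a pathwise sense. Among continuous positive noise densities, we characterize exactly those for which narrowing the gap never hurts. Among densities with independent coordinates, only the centered isotropic Gaussian qualifies. For a broad class of other noise we prove a high-dimensional approximation, which gives approximate monotonicity and the size of the gain. Finally, we identify the optimal way to close the gap for each query while preserving its clean margins.

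## 1. Introduction

Contrastive models such as CLIP [12] classify an image by finding the nearest caption in a shared embedding space. Although training rewards agreement between matching pairs, the learned image and text embeddings remain separated by a modality gap [10]. Empirically, this gap is close to a constant vector orthogonal to both modalities [15], so removing it has little effect on which caption is nearest.

Chowers, Naparstek, Barzelay and Weiss [4] observed that the gap does matter once the embeddings are perturbed. Their robustness theorem [4, Thm. 3.4] considers two captions and noise with covariance $\sigma^2I$ and zero empirical mean. Such noise rotates the decision boundary about the midpoint of the captions, and they conclude that an image is less likely to change sides after the gap is closed. They refer to their appendix for more than two captions, but the arguments there involve only two.

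Their experiments go well beyond this theorem. They use many captions, perturb each one independently, and include non-Gaussian noise. Independent noise moves the decision boundaries as well as rotating them. Moreover, the nearest caption must win many dependent comparisons at once, and improving the probability of each need not improve the probability of winning all of them.

In this work we determine when the conclusion holds in this setting. In Sec. 3.2 we give a necessary and sufficient condition on the noise, and verify it for Gaussian and Student-t noise. There is no restriction on the number of captions or the noise level, and no assumption on the distribution of the images. In Sec. 3.3 we show that the hypotheses of [4] had to be changed: covariance $\sigma^2I$ is not sufficient even for two captions, and Gaussian noise with zero empirical mean fails for three. In Sec. 3.4 we quantify the gain, and in Sec. 4 we derive the optimal post-processing step.

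## 2. Related Work

The modality gap was identified by Liang et al. [10], who also studied the effect of translating one modality. Zhang et al. [15] documented its orthogonality. Later work has shown that closing the gap in directions that alter the margins between classes creates hubs and can reduce clean accuracy [9, 13]. The moves in our main theorem leave all margins unchanged. To our knowledge, the two-caption theorem of [4] is the strongest previous result on how such moves affect robustness to random noise.

Under Gaussian noise the squared distances are scaled noncentral chi-square variables, which connects our problem to ranking and selection. Alam and Rizvi [1] studied least favorable configurations for such populations. In those configurations the parameters take two values, and we claim no novelty for the two-valued Gaussian case. Vandaele et al. [14] used a normal approximation to study when noise reverses a neighbor relation among three points. Our Theorem 3.6 is a many-point result of this kind, with an error logarithmic in the number of points.

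Our proof draws on two further ideas. Comparing families of distributions by matching their quantiles is due to Lehmann [7], and a differential form appears in Persico [11]. Our condition on the noise expresses that order for the family of noisy distances. Kleinberg and Raghavan [6] use the fact that shrinking additive noise creates no new inversions in a ranking. We obtain the same kind of conclusion, although narrowing the gap is not a rescaling of additive noise.

## 3. Theory

### 3.1. Notation and Definitions

Let $\mathcal X=(x_1,\dots,x_N)$ be caption embeddings in $\mathbb R^d$ with mean $\mu_x$, where $N,d\ge2$ and repetitions are allowed. We consider queries $y$ with a unique nearest caption, which we label $x_1$.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{x_i-x_j\}$. The *gap of the query* is its distance from the affine hull of the captions,
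$$h(y)=\|\Pi(y-\mu_x)\|.$$
We write $y'\prec y$, and say that $y'$ *narrows the gap*, if $y'-y\in\operatorname{range}\Pi$ and $h(y')<h(y)$. By Pythagoras, for all $i$,
$$\|y-x_i\|^2=\|y'-x_i\|^2+s,\qquad s=h(y)^2-h(y')^2>0. \tag{1}$$
Hence the clean ranking is unchanged, as in [4, Thm. 3.5].

Unless stated otherwise, the captions receive independent noise vectors $\epsilon_i\sim\mathcal P$. The noisy squared distances are $D_i(y)=\|y-x_i-\epsilon_i\|^2$. For $1\le k<N$, the *top-$k$ robustness* is the probability that $x_1$ stays among the $k$ nearest captions:
$$\mathrm{Rob}_k(y)=P\big(\#\{j\ge2: D_j(y)\le D_1(y)\}<k\big).$$
The robustness of [4] is the average of $\mathrm{Rob}_1$ over queries. We also record all pairs that the noise puts in the wrong order:
$$\mathrm{Inv}(y)=\{(i,j):\ \|y-x_i\|<\|y-x_j\|,\ D_i(y)\ge D_j(y)\}.$$

We call $\mathcal P$ *monotone* if $\mathrm{Rob}_k(y')\ge\mathrm{Rob}_k(y)$ for all $N$, $\mathcal X$, $k$ and $y'\prec y$. We call it *top-1 monotone* if this holds for $k=1$.

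### 3.2. When Does Closing the Gap Help?

Suppose that the noise has density $\varphi(\|z\|^2)$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^d$. For $r,\rho>0$ define
$$m(r,\rho)=\frac{\mathbb E\big[\omega_1\,\varphi(r^2+\rho^2-2r\rho\,\omega_1)\big]}{\mathbb E\big[\varphi(r^2+\rho^2-2r\rho\,\omega_1)\big]}.$$
This is the expected cosine between a clean offset $y-x_i$ of length $r$ and its noisy version, given that the latter has length $\rho$. This single function decides the question for all sets of captions.

**Theorem 3.1.** *Let $\mathcal P$ have a continuous, everywhere positive density. The following are equivalent.*

*(a) $\mathcal P$ is monotone.*

*(b) The density has the form $\varphi(\|z\|^2)$, and $r\mapsto m(r,\rho)/r$ is nonincreasing for every $\rho>0$.*

*(c) For every $\mathcal X$ and every $y'\prec y$, the vectors $(D_i(y))_i$ and $(D_i(y'))_i$ can be coupled so that $\mathrm{Inv}(y')\subseteq\mathrm{Inv}(y)$ almost surely.*

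*If the functions in (b) are strictly decreasing, then $\mathrm{Rob}_k(y')>\mathrm{Rob}_k(y)$ for all $y'\prec y$ and $1\le k<N$.*

*Proof Sketch.* We increase $s$ in Eq. (1) while holding each $D_i$ at a fixed quantile of its distribution. A caption at clean distance $r$ and noisy distance $\rho$ then has $D_i$ moving at speed $\rho\,m(r,\rho)/r$. Under (b), whenever two noisy distances meet, that of the truly nearer caption grows at least as fast. Widening the gap can therefore create inversions but never remove them. For the converse we use many identical distractors, so that top-$k$ robustness measures the speed at a chosen quantile. Full proofs of all results are in Appendix A. ∎

By (c), every measure of ranking quality that is monotone in the set of inversions benefits simultaneously. Examples are the Kendall distance to the clean ranking, the probability of recovering the clean top-$k$ set, and the probability of recovering the whole ranking.

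We next verify the condition for the standard light-tailed and heavy-tailed models.

**Theorem 3.2.** *Let $\mathcal P$ be $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, or a Student-t law with density proportional to $(\beta+\|z\|^2)^{-q}$, where $\beta>0$ and $q>d/2$. Then $m(r,\rho)/r$ is strictly decreasing in $r$. Consequently (c) holds, and for every number of captions,*
$$y'\prec y\quad\Longrightarrow\quad \mathrm{Rob}_k(y')>\mathrm{Rob}_k(y)\qquad(1\le k<N).$$

*Proof Sketch.* After a change of variable, $m$ is a ratio of two power series whose coefficient ratios decrease. ∎

The Student-t case includes Cauchy noise, which has neither a covariance nor a mean.

Now consider the setting of [4], with images $\mathcal Y$ of mean $\mu_y$ and global gap $g=\mu_y-\mu_x\ne0$. Their *orthogonality assumption* is that $g$ is orthogonal to every $x_i-\mu_x$ and to every $y-\mu_y$ with $y\in\mathcal Y$.

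**Corollary 3.3.** *Under the orthogonality assumption and the noise of Theorem 3.2, for every $y\in\mathcal Y$ and every $k$, $\mathrm{Rob}_k(y-\alpha g)$ is a strictly decreasing function of $|1-\alpha|$.*

*Proof.* We have $\Pi g=g$ and $h(y-\alpha g)^2=\|\Pi(y-\mu_y)\|^2+(1-\alpha)^2\|g\|^2$. For isotropic noise, robustness depends only on the clean distances, so Eq. (1) and Theorem 3.2 apply. ∎

### 3.3. Closing the Gap Can Decrease Robustness

One might hope that many more distributions qualify if only the top prediction matters. The next theorem rules this out, with no continuity or positivity assumption.

**Theorem 3.4.** *Suppose that $\mathcal P$ has a density and is top-1 monotone. Then the density equals $\varphi(\|z\|^2)$ almost everywhere, where $\varphi$ is nonincreasing and $\varphi(t)\ge ce^{-Ct}$ for some $c,C>0$. In particular, a law with a density and independent coordinates is top-1 monotone if and only if it is $\mathcal N(0,\sigma^2I)$.*

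*Proof Sketch.* As the gap tends to infinity, $\mathrm{Rob}_1$ tends to $1/N$, so monotonicity forces $\mathrm{Rob}_1\ge1/N$. With many identical distractors, $N\cdot\mathrm{Rob}_1$ converges to a ratio of two values of the density. This gives isotropy, and comparing the ratio at two gaps gives the tail bound. ∎

Thus Gaussian tails are the lightest possible. Every density with bounded support fails, as does every density proportional to $e^{-\|z\|^p}$ with $p>2$. For $d\ge3$, the necessity statements in Theorems 3.1 and 3.4 remain true when $\mathcal X$ and $y$ are restricted to the unit sphere, provided monotonicity is required at every scale of the noise (Appendix A.3).

We now return to the noise model of [4], in which $\sum_i\epsilon_i=0$.

**Proposition 3.5.** *For noise with zero empirical mean, the following hold.*

*(i) If $N=2$ and $\epsilon_1$ is rotation invariant, narrowing the gap never decreases $\mathrm{Rob}_1$.*

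*(ii) If $N=2$ and the noise only has mean zero and covariance $\sigma^2I$, closing the gap can reduce $\mathrm{Rob}_1$ from $3/4$ to $1/2$.*

*(iii) If $N=3$, closing the gap can strictly reduce $\mathrm{Rob}_1$ even for exchangeable, jointly Gaussian noise with $\epsilon_i\sim\mathcal N(0,\sigma^2I)$.*

*Both examples have unit-norm embeddings and satisfy the orthogonality assumption.*

Part (i) is what the argument of [4] establishes. That argument passes from a smaller variance to a smaller tail probability, and (ii) shows that this step needs a distributional assumption. By (iii), their noise model admits no general extension to more captions.

### 3.4. How Large Is the Gain?

The experiments of [4] show gains for non-Gaussian noise with independent coordinates, where Theorem 3.4 excludes an exact guarantee. In high dimension there is an approximate one.

Let $\zeta$ be sub-Gaussian with $\mathbb E\zeta=\mathbb E\zeta^3=0$ and $\mathbb E\zeta^2=1$, and put $\chi=\mathbb E\zeta^4-1$. This includes Gaussian, uniform and random sign variables. Let all noise coordinates be independent copies of $\sigma\zeta$. For $r_j=\|y-x_j\|>0$, define
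$$\tau_j^2=4\sigma^2r_j^2+\chi d\sigma^4,\qquad M_j=\frac{r_j^2-r_1^2}{\tau_j},\qquad \delta=\max_j\frac{\sigma+\|y-x_j\|_\infty}{r_j}.$$
With independent standard normal $Z_1,\dots,Z_N$, let
$$\Psi(M_2,\dots,M_N)=P(Z_1<Z_j+M_j\text{ for all }j\ge2).$$

**Theorem 3.6.** *There are $c,C>0$, depending only on the law of $\zeta$, such that if $\delta\le1$ and $\delta\log^{3/2}(N/\delta)\le c$, then*
$$\big|\mathrm{Rob}_1(y)-\Psi(M_2,\dots,M_N)\big|\le C\,\delta\log(N/\delta).$$

*Proof Sketch.* Each $D_j$ is a sum of $d$ independent terms. A moderate deviation estimate couples all $N$ standardized sums to normal variables with a uniformly small error. That error can be absorbed into a shift of $Z_1$ alone. ∎

Narrowing the gap fixes the numerator of each $M_j$ and subtracts $4\sigma^2s$ from each $\tau_j^2$. Since $\Psi$ is strictly increasing, robustness increases up to the error terms at $y$ and $y'$. For example, if the distances are of order one, $\sigma=O(d^{-1/2})$, and the offsets have coordinates $O(\sqrt{\log d/d})$, the error vanishes for any polynomial number of captions.

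When $\chi d\sigma^2$ is small compared with the squared distances, narrowing the gap multiplies $M_j$ by about $\|y-x_j\|/\|y'-x_j\|$. When it is large, the gain is slight, because the term $\chi d\sigma^4$ is unaffected.

## 4. Algorithm

The moves in $\operatorname{range}\Pi$ are exactly those that preserve all clean margins $\|y-x_j\|^2-\|y-x_i\|^2$. Let the columns of $V$ be an orthonormal basis of $\operatorname{span}\{x_i-x_j\}$, computed from the clean captions. We replace each query by
$$y^\star=\mu_x+VV^T(y-\mu_x).$$
Since $h(y^\star)=0$, under the noise of Theorem 3.2 this point is the unique maximizer of every $\mathrm{Rob}_k$ among all margin-preserving moves. Mapping images into the text space has been used for other purposes, such as captioning [8]. Our contribution is the optimality guarantee.

For comparison, the algorithm of [4] amounts to replacing $y$ by $y-\Pi g$, which leaves a gap of $\|\Pi(y-\mu_y)\|$. By Theorem 3.2 it strictly helps a query exactly when
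$$2\langle y-\mu_y,\Pi g\rangle+\|\Pi g\|^2>0.$$
It is strictly worse than $y^\star$ unless $\Pi(y-\mu_y)=0$. The cost of $y^\star$ is that $V$ must be stored and applied to each query.

If the captions affinely span $\mathbb R^d$, then $\Pi=0$ and neither method moves the query. For such cases [4] suggests moving in approximately orthogonal directions. These moves have a guarantee with no explicit dependence on $N$.

**Proposition 4.1.** *Let $\mathcal P=\mathcal N(0,\sigma^2I)$. For any vector $u$, put $y'=y-u$, $r'=\|y'-x_1\|$ and $B=2\max_{1\le j\le N}\langle u,x_1-x_j\rangle\ge0$. If $0<r'\le\|y-x_1\|$ and $B\le r'^2$, then*
$$P(x_1\text{ is among the }k\text{ nearest noisy captions to }y')\ \ge\ \mathrm{Rob}_k(y)-\frac{B}{\sqrt{2\pi}\,\sigma r'}.$$

## 5. Discussion

We have characterized the noise for which narrowing the modality gap always improves the ranking of any number of captions. We ran no new experiments, but the results bear directly on those of [4]. Theorem 3.2 covers the noise model of their controlled Gaussian experiments. Theorem 3.6 applies to quantization when rounding errors are modeled as independent and uniform, while Theorem 3.4 shows that no exact general guarantee exists in that model. Their rephrasing noise is correlated and is not covered.

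Our results use Euclidean distance without renormalizing the noisy embeddings, and they measure agreement with the clean prediction. We do not know whether top-1 monotonicity alone implies condition (b) of Theorem 3.1.

## References

[1] K. Alam and M. H. Rizvi. Selection from multivariate normal populations. *Ann. Inst. Statist. Math.* 18, 1966.

[2] M. Biernacki and J. Krzyż. On the monotonity of certain functionals in the theory of analytic functions. *Ann. Univ. Mariae Curie-Skłodowska A* 9, 1955.

[3] L. H. Y. Chen, X. Fang and Q.-M. Shao. From Stein identities to moderate deviations. *Ann. Probab.* 41:262–293, 2013.

[4] R. Chowers, O. Naparstek, U. Barzelay and Y. Weiss. Is the modality gap a bug or a feature? A robustness perspective. arXiv:2603.29080, 2026.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[6] J. Kleinberg and M. Raghavan. Algorithmic monoculture and social welfare. *PNAS* 118, 2021.

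[7] E. L. Lehmann. Comparing location experiments. *Ann. Statist.* 16, 1988.

[8] W. Li, L. Zhu, L. Wen and Y. Yang. DeCap: Decoding CLIP latents for zero-shot captioning via text-only training. *ICLR*, 2023.

[9] C. Liang et al. Why closing the modality gap hurts cross-modal retrieval. arXiv:2612.33336, 2026.

[10] W. Liang et al. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*, 2022.

[11] N. Persico. Information acquisition in auctions. *Econometrica* 68, 2000.

[12] A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.

[13] S. Sato, H. Kiyama, T. Hirasawa and M. Komachi. When modality gap reduction fails: Prediction-level hubness in CLIP. arXiv:2609.01103, 2026.

[14] R. Vandaele, B. Kang, T. De Bie and Y. Saeys. The curse revisited: When are distances informative for the ground truth in noisy high-dimensional data? arXiv:2109.10569, 2021.

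[15] Y. Zhang et al. Diagnosing and rectifying vision models using language. *ICLR*, 2023.

## A. Theorem Proofs

For $0<a<b$ and $s\ge0$, the *test configuration* is
$$x_1=\sqrt a\,e_1,\qquad x_2=\dots=x_N=\sqrt b\,e_1,\qquad y_s=\sqrt s\,e_2 .$$
Its squared distances are $a+s$ and $b+s$, and $y_0\prec y_s$ for $s>0$.

### A.1. Proof of Theorem 3.1

Suppose first that the density is $\varphi(\|z\|^2)$, continuous and positive. A caption at squared distance $a$ has a noisy squared distance with distribution function
$$F(t;a)=\int_{\|z\|\le\rho}\varphi(\|z-re_1\|^2)\,dz,\qquad r=\sqrt a,\quad\rho=\sqrt t.$$
This function is jointly continuous and strictly increasing in $t$. Its quantile function $Q(u;a)$, for $0<u<1$, is therefore continuous in $a\ge0$. Put
$$v(t;a)=\frac{\rho\,m(r,\rho)}{r},\qquad H_{a,b,u}(s)=F\big(Q(u;b+s);\,a+s\big).$$

**Lemma A.1.** *For $a>0$ we have $\partial_aQ(u;a)=v(Q(u;a);a)$. For $0\le a<b$, the function $H_{a,b,u}$ is continuous on $[0,\infty)$. When $a+s>0$, writing $t=Q(u;b+s)$,*
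$$H_{a,b,u}'(s)=\partial_tF(t;a+s)\,\big[v(t;b+s)-v(t;a+s)\big], \tag{2}$$
*and $\partial_tF(t;a+s)>0$.*

*Proof.* Let $S_d$ be the area of the unit sphere. Polar coordinates and the divergence theorem give, respectively,
$$\partial_\rho F=S_d\rho^{d-1}\,\mathbb E\big[\varphi(r^2+\rho^2-2r\rho\omega_1)\big],$$
$$\partial_rF=-S_d\rho^{d-1}\,\mathbb E\big[\omega_1\varphi(r^2+\rho^2-2r\rho\omega_1)\big].$$
The second identity holds first for smooth $\varphi$, and then for continuous $\varphi$ by locally uniform approximation. Thus $F$ is $C^1$ for $t,a>0$, with $\partial_tF>0$ and $-\partial_aF/\partial_tF=v$. The implicit function theorem gives $\partial_aQ$, and the chain rule gives Eq. (2). ∎

**(b) implies (c).** Let $a_i=\|y'-x_i\|^2$, let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, and put
$$D_i^{(s)}=Q(U_i;a_i+s).$$
At $s=0$ this vector has the law of $(D_i(y'))_i$. At the value of $s$ in Eq. (1), it has the law of $(D_i(y))_i$. For $a_i<a_j$,
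$$D_i^{(s)}\ge D_j^{(s)}\iff U_i\ge H_{a_i,a_j,U_j}(s). \tag{3}$$
Condition (b) says that $v(t;\cdot)$ is nonincreasing, so the threshold in Eq. (3) is nonincreasing in $s$ by Eq. (2). Every pair inverted at $0$ is therefore inverted at $s$.

**Strictness.** By Eq. (3), the top-$k$ robustness at $s$ is the expectation of the $k$-th smallest of the numbers $H_{a_1,a_j,U_j}(s)$, $j\ge2$. If $v(t;\cdot)$ is strictly decreasing, each of these numbers strictly decreases with $s$. So do their $k$-th smallest value and its expectation.

**(c) implies (a).** The caption $x_1$ leaves the top $k$ exactly when at least $k$ pairs $(1,j)$ are inverted.

**(a) implies (b).** The density is radial by continuity and Steps 1 and 2 of Appendix A.3, which do not use the present theorem. Fix $0<a<b$ and $u\in(0,1)$, and take the test configuration with $k=\lceil u(N-1)\rceil$. As $N\to\infty$, the $k$-th smallest of $D_2(y_s),\dots,D_N(y_s)$ converges in probability to $Q(u;b+s)$. Hence
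$$\mathrm{Rob}_k(y_s)\to H_{a,b,u}(s).$$
By (a), $H_{a,b,u}(s)\le H_{a,b,u}(0)$ for all $s>0$. Eq. (2) at $s=0$ now gives $v(t;b)\le v(t;a)$ for $t=Q(u;b)$. As $u$ varies, $t$ takes every positive value, which proves (b). ∎

### A.2. Proof of Theorem 3.2

We use a classical fact [2]. If $c_n>0$ and $(w_n)$ is bounded and strictly decreasing, then
$$x\mapsto\frac{\sum_nc_nw_nx^n}{\sum_nc_nx^n}\quad\text{is strictly decreasing} \tag{4}$$
for positive $x$ inside the radius of convergence. Indeed, $x$ times its derivative is the covariance of $n$ and $w_n$ under probabilities proportional to $c_nx^n$, which is negative. Below, $(a)_n$ denotes the rising factorial.

**Gaussian noise.** Put $\kappa=r\rho/\sigma^2$. Then $m$ is the logarithmic derivative in $\kappa$ of
$$\mathbb Ee^{\kappa\omega_1}=\sum_nc_n\kappa^{2n},\qquad c_n=\frac1{4^n\,n!\,(d/2)_n}.$$
Since $2(n+1)c_{n+1}=c_n/(d+2n)$,
$$\frac m\kappa=\frac{\sum_nc_n(d+2n)^{-1}\kappa^{2n}}{\sum_nc_n\kappa^{2n}}.$$
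This familiar Bessel function ratio is positive, and it is strictly decreasing by Eq. (4). As $\kappa$ is proportional to $r$, the claim follows.

**Student-t noise.** Define $\lambda\in(0,1)$ by
$$\lambda+\frac1\lambda=\frac{\beta+r^2+\rho^2}{r\rho}>2. \tag{5}$$
Then $\beta+r^2+\rho^2-2r\rho c=(r\rho/\lambda)(1+\lambda^2-2\lambda c)$. Writing $G(c)=(1+\lambda^2-2\lambda c)^{-q}$, we obtain
$$m(r,\rho)=\tilde m(\lambda):=\frac{\mathbb E[\omega_1G(\omega_1)]}{\mathbb E[G(\omega_1)]}.$$

*Step 1: $\tilde m(\lambda)/\lambda$ is positive and decreasing.* The denominator is even and analytic for $|\lambda|<1$, so it has an expansion $\sum_nc_n(q,d)\lambda^{2n}$ with $c_0=1$. It equals $\mathbb E\|x-\omega\|^{-2q}$ for $\|x\|=\lambda$. The Laplacian identities
$$\Delta_x\|x-\omega\|^{-2q}=4q(q+1-\tfrac d2)\|x-\omega\|^{-2q-2},\qquad \Delta\|x\|^{2n}=4n(n-1+\tfrac d2)\|x\|^{2n-2}$$
give $n(n-1+\frac d2)\,c_n(q,d)=q(q+1-\frac d2)\,c_{n-1}(q+1,d)$. We recover the standard hypergeometric coefficients
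$$c_n(q,d)=\frac{(q)_n\,(q+1-d/2)_n}{n!\,(d/2)_n}>0.$$

The density of $\omega_1$ is proportional to $(1-c^2)^{(d-3)/2}$. Integrating by parts gives $\mathbb E_d[\omega_1G(\omega_1)]=\frac1d\mathbb E_{d+2}[G'(\omega_1)]$, where the subscript is the ambient dimension. The numerator of $\tilde m$ is therefore
$$\frac{2q\lambda}{d}\sum_nc_n(q+1,d+2)\lambda^{2n}=\lambda\sum_nc_n(q,d)\,\frac{q+n}{d/2+n}\,\lambda^{2n}.$$
Since $q>d/2$, the ratios $(q+n)/(d/2+n)$ strictly decrease, and Eq. (4) applies.

*Step 2: $\tilde m$ is nondecreasing.* Under the law of $\omega_1$ reweighted by $G$,
$$\tilde m'(\lambda)=\operatorname{Cov}\Big(\omega_1,\ \frac{2q(\omega_1-\lambda)}{1+\lambda^2-2\lambda\omega_1}\Big)\ge0.$$
The inequality holds because the second argument has derivative $2q(1-\lambda^2)/(1+\lambda^2-2\lambda\omega_1)^2>0$ in $\omega_1$.

*Step 3.* Steps 1 and 2 give $0\le d\log\tilde m/d\log\lambda\le1$. Differentiating Eq. (5),
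$$\frac{\partial\log\lambda}{\partial\log r}=\frac{\beta+\rho^2-r^2}{\sqrt{(\beta+\rho^2-r^2)^2+4\beta r^2}}\in(-1,1).$$
Multiplying, $\partial\log m/\partial\log r<1$. Hence $m/r$ is strictly decreasing. ∎

### A.3. Proof of Theorem 3.4

Let $p$ be the density of $\mathcal P$.

**Lemma A.2.** *Let $z,z'$ be Lebesgue points of $p$ with $\|z\|<\|z'\|$ and $p(z')>0$. If $y-x_1=z$ and $y-x_j=z'$ for all $j\ge2$, then $N\,\mathrm{Rob}_1(y)\to p(z)/p(z')$ as $N\to\infty$.*

*Proof.* Let $F_1,F_2$ be the distribution functions of $D_1,D_2$, which are continuous. Put $T_N=\min_{j\ge2}D_j$ and $L=p(z)/p(z')$. Then $\mathrm{Rob}_1(y)=\mathbb EF_1(T_N)$, while $\mathbb EF_2(T_N)=1/N$.

The values $F_1(t)$ and $F_2(t)$ are the masses of the balls of radius $\sqrt t$ about $z$ and $z'$. So for each $\eta>0$ there is $t_0>0$ with $|F_1-LF_2|\le\eta F_2$ on $[0,t_0]$, and $F_2(t_0)>0$. It follows that
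$$|N\,\mathrm{Rob}_1(y)-L|\le\eta+N(1+L)(1-F_2(t_0))^{N-1}.$$
Let $N\to\infty$ and then $\eta\to0$. ∎

*Step 1: robustness is at least $1/N$.* Suppose that $\operatorname{range}\Pi$ contains a unit vector $e$. Then
$$D_j(y+te)-D_1(y+te)=D_j(y)-D_1(y)+2t\langle e,\epsilon_1-\epsilon_j\rangle.$$
The variables $\langle e,\epsilon_i\rangle$ are i.i.d. and have no atoms, so $\mathrm{Rob}_1(y+te)\to1/N$ as $t\to\infty$. Since $y\prec y+te$ for large $t$, top-1 monotonicity gives $\mathrm{Rob}_1(y)\ge1/N$.

*Step 2: isotropy.* The captions in Lemma A.2 lie on a line and $d\ge2$, so Step 1 applies to them. Thus $p(z)\ge p(z')$ for all Lebesgue points with $\|z\|<\|z'\|$, the case $p(z')=0$ being trivial. For $t>0$ define
$$\varphi(t)=\sup\{p(z'):\ z'\text{ is a Lebesgue point and }\|z'\|^2>t\}.$$
This function is finite and nonincreasing. Every Lebesgue point $z$ satisfies $\varphi(\|z\|^2)\le p(z)\le\varphi(t)$ for $0<t<\|z\|^2$. The set $\mathcal C$ of continuity points of $\varphi$ has countable complement in $(0,\infty)$, so $p(z)=\varphi(\|z\|^2)$ almost everywhere. We use this version of $p$ from now on. Every $z$ with $\|z\|^2\in\mathcal C$ is then a Lebesgue point.

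*Step 3: positivity.* Suppose that $T=\sup\{t:\varphi(t)>0\}$ is finite. Take the test configuration with $a,b\in\mathcal C$, $a<b<T$, and $s$ such that $a+s<T<b+s$. Almost surely,
$$D_j(y_s)\ge t_0:=(\sqrt{b+s}-\sqrt T)^2>0\qquad(j\ge2).$$
So $\mathrm{Rob}_1(y_s)\ge P(D_1(y_s)<t_0)$. This bound does not depend on $N$, and it is positive because $a+s<T$. But $\mathrm{Rob}_1(y_0)=O(1/N)$ by Lemma A.2, contradicting top-1 monotonicity. Hence $\varphi>0$ everywhere.

*Step 4: the tail.* Choose $a>0$ with $a+n\in\mathcal C$ for all integers $n\ge0$. Apply Lemma A.2 to the test configuration with $b=a+1$, at $y_0$ and at $y_n$. Top-1 monotonicity gives
$$\frac{\varphi(a)}{\varphi(a+1)}\ge\frac{\varphi(a+n)}{\varphi(a+n+1)}.$$
Therefore $\varphi(a+n)\ge\varphi(a)\big(\varphi(a+1)/\varphi(a)\big)^n$. Since $\varphi$ is nonincreasing, $\varphi(t)\ge ce^{-Ct}$ follows.

Finally, Maxwell's theorem [5, Sec. III.4] states that a rotation-invariant law on $\mathbb R^d$, $d\ge2$, with independent coordinates is $\mathcal N(0,\sigma^2I)$. Together with Theorem 3.2, this proves the last assertion. ∎

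*Unit-norm embeddings.* Every use of monotonicity here and in Appendix A.1 involves two caption locations and a starting query off their line. These three points lie on a circle. For $d\ge3$, a circle can be shrunk and then translated onto the unit sphere. Scaling the noise by the same factor preserves all the probabilities, which proves the remark after Theorem 3.4.

### A.4. Proof of Proposition 3.5

**(i)** Put $w=(x_1-x_2)/2$. As $\epsilon_2=-\epsilon_1$,
$$D_2-D_1=4\langle w+\epsilon_1,\ y-\mu_x\rangle. \tag{6}$$
By rotation invariance,
$$\mathrm{Rob}_1(y)=P\big(\langle\epsilon_1,e_1\rangle>-\langle w,y-\mu_x\rangle/\|y-\mu_x\|\big).$$
Narrowing the gap preserves the positive number $\langle w,y-\mu_x\rangle$ and reduces $\|y-\mu_x\|$.

**(ii)** Let $a=2/\sqrt5$. Take $x_1=(a,-a/2)$, $x_2=(-a,-a/2)$ and $\mathcal Y=\{(\pm a,a/2)\}$. These are unit vectors, and $g=(0,a)$ satisfies the orthogonality assumption. Let $\epsilon_1=-\epsilon_2=(\eta_1,\eta_2)$ be uniform on $\{\pm1\}^2$, and let $y=(a,a/2)$. Since $0<a<1$, Eq. (6) gives
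$$\mathrm{Rob}_1(y)=P(a+\eta_1+\eta_2>0)=\tfrac34,\qquad \mathrm{Rob}_1(y-g)=P(a+\eta_1>0)=\tfrac12.$$

**(iii)** In $\mathbb R^4$, take $x_1=e_1$, $x_2=-e_1$ and $x_3=e_2$. Let $\epsilon_i=\sigma\sqrt{3/2}\,(G_i-\bar G)$, where $G_1,G_2,G_3$ are independent standard Gaussian vectors with average $\bar G$. This noise has the stated properties.

First consider a query whose first two coordinates vanish, so that it has the same distance $r$ to all three captions. Put $L_i=\langle y-x_i,G_i-\bar G\rangle$. Then
$$\operatorname{Var}(L_i-L_j)=\tfrac43r^2+\tfrac23\langle y-x_i,y-x_j\rangle=2r^2-\tfrac13\|x_i-x_j\|^2\qquad(i\ne j).$$
This equals $2r^2-\frac43$ for the pair $(1,2)$ and $2r^2-\frac23$ for the other two pairs. These variances determine the correlation of $L_1-L_2$ and $L_1-L_3$. By the Gaussian quadrant formula,
$$\lim_{\sigma\to0}P\big(D_1<\min(D_2,D_3)\big)=P\big(L_1>\max(L_2,L_3)\big)=\frac14+\frac1{2\pi}\arcsin\Big(\frac12\sqrt{\frac{3r^2-2}{3r^2-1}}\Big).$$
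The right side is strictly increasing in $r$.

For $0\le\theta<1/3$, let $\mathcal Y$ consist of the four unit vectors
$$\Big(\theta,\,0,\,\tfrac23,\,\pm\sqrt{\tfrac59-\theta^2}\Big),\qquad\Big(-\theta,\,\tfrac23,\,\tfrac23,\,\pm\sqrt{\tfrac19-\theta^2}\Big).$$
Then $g=\frac23e_3$, and the orthogonality assumption holds. Let $y$ be the first vector, with the plus sign. At $\theta=0$ we have $r^2=2$ for $y$ and $r^2=14/9$ for $y-g$. So for a sufficiently small fixed $\sigma$, the caption $x_1$ is strictly less likely to be retrieved from $y-g$ than from $y$.

Both probabilities are continuous in $\theta$, since ties between noisy distances have probability zero. The strict inequality therefore persists for small $\theta>0$, where $x_1$ is the unique clean nearest neighbor. ∎

### A.5. Proof of Theorem 3.6

Let $\Phi$ be the standard normal distribution function. We use the following result [3, Prop. 4.5]. Let $W=\sum_l\xi_l$, where the $\xi_l$ are independent and centered, $\sum_l\mathbb E\xi_l^2=1$, and $\mathbb Ee^{t|\xi_l|}<\infty$. Then for $0\le x\le t$, with an absolute implied constant,
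$$\frac{P(W\ge x)}{1-\Phi(x)}=1+O(1)(1+x^3)\gamma e^{4x^3\gamma},\qquad\gamma=\sum_l\mathbb E|\xi_l|^3e^{x|\xi_l|}. \tag{7}$$

Put $\ell=\sqrt{2\log(N/\delta)}>1$. By choosing $c$ small, we may assume that $\delta\ell^3$ is as small as needed. All constants depend only on the law of $\zeta$.

*Step 1: coupling to normal variables.* Write $D_j=r_j^2+d\sigma^2+\tau_jW_j$. The $W_j$ are independent. For fixed $j$ and $z=y-x_j$, we have $W_j=\sum_{l=1}^d\xi_l$, where
$$\xi_l=\frac{\sigma^2(\zeta_l^2-1)-2\sigma z_l\zeta_l}{\tau_j},\qquad s_l^2:=\mathbb E\xi_l^2=\frac{\chi\sigma^4+4\sigma^2z_l^2}{\tau_j^2}.$$
Thus $\sum_ls_l^2=1$, and $s_l\le C\delta$ because $\tau_j\ge2\sigma r_j$. The sub-exponential norm of $\xi_l$ is at most $Cs_l$. This includes the case $\chi=0$, in which $\zeta_l^2-1$ vanishes. For $0\le x\le\ell+1$ the products $xs_l$ are small, and so
$$\gamma\le C\sum_ls_l^3\le C\delta.$$

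Apply Eq. (7) to $\pm W_j$, and use $1-\Phi(x)\le C\Phi'(x)/(1+x)$ for $x\ge0$. We obtain
$$|P(W_j\le x)-\Phi(x)|\le C_1\delta\ell^2\,\Phi'(x)\qquad(|x|<\ell+1).$$
Set $\eta=2C_1\delta\ell^2$. Since $\eta\ell$ is small, $\eta\le1/4$ and $\Phi'$ varies by a factor of at most 2 on each interval of length $\eta$ in $[-\ell-2,\ell+2]$. Hence
$$\Phi(x-\eta)\le P(W_j\le x)\le\Phi(x+\eta)\qquad(|x|<\ell+1).$$
Realize each $W_j$ by evaluating its quantile function at $\Phi(Z_j)$. On the event $E=\{\max_j|Z_j|\le\ell\}$, we then have $|W_j-Z_j|\le\eta$ for all $j$. Moreover, $P(E^c)\le2Ne^{-\ell^2/2}=2\delta$.

*Step 2: comparing the events.* Since $\tau_j^2-\tau_1^2=4\sigma^2(r_j^2-r_1^2)$,
$$D_1<D_j\iff W_1<W_j+M_j(1+\theta_jW_1),\qquad\theta_j=\frac{4\sigma^2}{\tau_1+\tau_j}\le\frac\sigma{r_1}\le\delta.$$
On $E$ we have $|W_j|\le2\ell$ and $|\theta_jW_1|\le2\delta\ell\le\frac12$. Put $\eta'=2\eta+16\delta\ell^2\le1$. There are two cases on $E$.

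- If $M_j>8\ell$, then both $D_1<D_j$ and $Z_1<Z_j+M_j-\eta'$ hold.
- If $M_j\le8\ell$, then $W_j-W_1+M_j(1+\theta_jW_1)$ is within $\eta'$ of $Z_j-Z_1+M_j$.

Writing $T=\min_{j\ge2}(Z_j+M_j)$, it follows that on $E$,
$$Z_1<T-\eta'\ \Longrightarrow\ D_1<\min_{j\ge2}D_j\ \Longrightarrow\ Z_1<T+\eta'.$$
The variable $Z_1$ is independent of $T$ and has density at most 1, and $\Psi=P(Z_1<T)$. Therefore
$$|\mathrm{Rob}_1(y)-\Psi|\le\eta'+2\delta\le C\delta\log(N/\delta).\qquad∎$$

### A.6. Proof of Proposition 4.1

Let $R(b_1,\dots,b_N)$ be the probability that the first caption is in the noisy top $k$ when the clean squared distances are $b_1,\dots,b_N$. Put $\Delta_j=\|y-x_j\|^2-\|y-x_1\|^2$. At $y'$ we have $b_1=r'^2$ and
$$b_j=r'^2+\Delta_j+2\langle u,x_j-x_1\rangle\ge r'^2-B+\Delta_j\qquad(j\ge2).$$
For Gaussian noise $m>0$, so Lemma A.1 shows that $R$ is nondecreasing in each $b_j$ with $j\ge2$. Lowering these entries to $r'^2-B+\Delta_j$ therefore cannot increase $R$.

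Next lower $b_1$ to $r'^2-B$. This changes $R$ by at most the total variation distance between $\mathcal N(r'e_1,\sigma^2I)$ and $\mathcal N(\sqrt{r'^2-B}\,e_1,\sigma^2I)$, which is at most
$$\frac{r'-\sqrt{r'^2-B}}{\sqrt{2\pi}\,\sigma}\le\frac{B}{\sqrt{2\pi}\,\sigma r'}.$$

The resulting list consists of the squared distances at $y$, each reduced by the same nonnegative constant. The coupling in Appendix A.1 depends only on these numbers, so $R$ at this list is at least $\mathrm{Rob}_k(y)$. ∎
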